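# When More Ambiguity Means More Insurance: A Characterization under Maxmin Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a maxmin expected utility buyer who faces a bounded loss and indemnities satisfying the no-sabotage condition. One compact convex set of priors gives at least as high a willingness to pay as another, for every concave utility and every extension of cover, if and only if every continuous nondecreasing function of the loss has worst-case priors in the two sets that are ordered by hazard rate. For a risk-neutral insurer, we also characterize the sets of priors under which Arrow's deductible is optimal whatever cover is already in place. For smooth $\phi$-divergence balls we give an exact criterion for demand to increase with the radius. When $\phi'$ is concave, it requires that the elasticity of $\phi'$ be nonincreasing above 1. Rényi balls of every order satisfy the criterion, which proves a numerical finding of Birghila, Boonen and Ghossoub. A sum of the Kullback–Leibler and $\chi^2$ divergences does not. For Wasserstein balls whose centre has the maximal loss in its support, monotonicity fails between any two radii too small to admit a certain maximal loss.

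*Keywords:* Optimal Insurance, Ambiguity, Multiple Priors, Comparative Statics, Hazard Rate Order.

## 1. Introduction

The classical theory of insurance demand determines both the form and the amount of cover. A deductible is optimal (Arrow [2]), and a more risk-averse decision maker (DM) pays more to shed risk (Pratt [20]). How far such conclusions survive outside expected utility is the question of Machina [18]. Birghila, Boonen and Ghossoub [5] take it up for the Maxmin Expected Utility (MEU) model of Gilboa and Schmeidler [13]. They describe the optimal indemnity in terms of a worst-case prior, which must be computed together with the contract. In a numerical example with a Rényi ball, they find that the value of insurance rises with the radius. This leaves open which properties of a set of priors preserve the deductible, and which changes in the set raise demand.

### Ambiguity and the Amount of Cover

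Enlarging the set of priors always raises the willingness to pay for full insurance, because the insured position is certain. Partial insurance is different. Both positions remain ambiguous, and they are evaluated under different priors. If the extra pessimism falls on moderate losses, where the DM pays the premium and receives little, insurance becomes less attractive. Gollier [14] shows that ambiguity aversion can reduce cover in the smooth ambiguity model, and sufficient conditions for the opposite conclusion in that model appear in [1, 10]. We give necessary and sufficient conditions under MEU.

### This Paper's Contribution

Throughout, the loss is bounded, utility is concave, and indemnities satisfy the no-sabotage condition.

First, Theorem 3.1 compares two arbitrary compact convex sets of priors. The second gives a weakly higher willingness to pay, for every utility and every extension of any existing cover, exactly when the worst-case priors of the two sets can be ordered by hazard rate at each continuous nondecreasing function of the loss. Demand then increases on every ordered menu of contracts, however priced. No smoothness, law invariance or absolute continuity of the priors is assumed.

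Second, Theorem 4.1 treats a risk-neutral insurer whose belief has the maximal loss in its support. It characterizes the sets of priors for which Arrow's theorem holds whatever cover is already in place. The conditions involve only the priors. One consequence is that ambiguity which never lowers the willingness to pay, relative to the insurer's belief, cannot overturn the deductible.

Third, we decide the question for the two families of balls studied in [5], centred at such a belief. Theorem 5.1 gives an exact criterion for smooth $\phi$-divergences. Every Rényi divergence satisfies it, so the finding of [5] holds for all utilities and benchmarks in our setting. For some other divergences, a larger ball strictly raises the optimal deductible. Theorem 5.6 shows that monotonicity fails for optimal transport balls between any two radii below the one that admits a certain maximal loss.

### Other Related Literature

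The closest general result is that of Dziewulski and Quah [11]. They extend first-order stochastic dominance to sets of priors by comparing the optimizers of linear objectives, an idea we also use. Their order preserves increasing differences of supermodular payoffs. The utility of an insured position is generally not supermodular when utility is concave and cover is costly, so a different order is needed here.

For single priors, the role of the hazard rate order is known from Eeckhoudt and Gollier [12] and Athey [3], and Lemma 3.2 is a form of their argument. Integrating local comparisons along an indifference curve goes back to Machina [17], who assumes smooth preferences over lotteries.

Theorem 4.1 extends the single-prior characterization of Chi [9]. For divergence balls, optimality of the deductible also follows from Gollier and Schlesinger [15]. Boonen and Jiang [6] and Jiang, Zhang and Zhang [16] solve insurance problems with risk measures over Wasserstein-type balls. Côté, Wang and Wu [8] relate classes of contracts to notions of risk aversion under a known probability.

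Section 2 gives the setup. Section 3 proves the comparison theorem, Section 4 treats a risk-neutral insurer, and Section 5 treats divergence and transport balls. Section 6 concludes. Two technical lemmas are proved in the appendices.

## 2. Setup and Preliminaries

The loss $X$ takes values in $[0,M]$. Contracts depend on the state only through $X$, so we take priors to be Borel probability measures on $[0,M]$ and $X$ to be the identity. Write $\bar F_P(x)=P(X>x)$ for $x\in\mathbb R$.

**Definition 2.1.** We write $P\le_{st}\tilde P$ if $\bar F_P\le\bar F_{\tilde P}$. We write $P\le_{hr}\tilde P$, the *hazard rate order*, if
$$\bar F_P(y)\,\bar F_{\tilde P}(x)\le \bar F_{\tilde P}(y)\,\bar F_P(x)\qquad\text{for all real }x\le y.\tag{2.1}$$

Taking $x<0$ shows that $\le_{hr}$ implies $\le_{st}$.

### 2.1. Preferences

An *ambiguity set* is a nonempty convex set $\mathcal C$ of priors that is compact under weak convergence. This covers the sets of loss distributions allowed in [5]. For $f\in C[0,M]$, put
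$$\sigma_{\mathcal C}(f)=\max_{P\in\mathcal C}E_P[f],$$
and let $\mathcal C(f)$ be the set of maximizers, the *worst-case priors* at $f$. Let $\mathcal K$ be the cone of continuous nondecreasing functions on $[0,M]$.

**Assumption 1.** The DM's utility $u:\mathbb R\to\mathbb R$ is strictly increasing, concave and $C^1$.

Given initial wealth $W_0$, we work with $\ell(z)=-u(W_0-z)$. A *disutility* is any function of this form, that is, any convex $C^1$ function with $\ell'>0$.

### 2.2. Indemnities and Willingness to Pay

The no-sabotage indemnities form the set
$$\hat{\mathcal I}=\{I:\ I(0)=0,\ \ I\text{ and }X-I\text{ are nondecreasing}\}.$$
Among contracts with indemnity $I$ and premium $\pi$, the DM minimizes
$$U_{\mathcal C}(I,\pi)=\sigma_{\mathcal C}\big(\ell(X-I+\pi)\big).$$
This function is jointly continuous and convex, and strictly increasing in $\pi$.

For $I_0,I_1\in\hat{\mathcal I}$, we say that $I_1$ *extends* $I_0$, and write $I_0\sqsubseteq I_1$, if $I_1-I_0$ is nondecreasing. Buying a first policy, lowering a deductible, raising a limit and raising the insured share are all extensions. The *willingness to pay* $w_{\mathcal C}(I_0,I_1)$ is the unique $w$ such that
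$$U_{\mathcal C}(I_1,w)=U_{\mathcal C}(I_0,0).$$
A premium already paid for $I_0$ is absorbed by translating $\ell$.

**Definition 2.2.** We write $\mathcal C\preceq\mathcal D$ if $w_{\mathcal C}(I_0,I_1)\le w_{\mathcal D}(I_0,I_1)$ for every disutility and all $I_0\sqsubseteq I_1$.

### 2.3. Worst-Case Priors

Given ambiguity sets $\mathcal C$ and $\mathcal D$, call $f$ *regular* if $f\in C^1[0,M]$, $f'>0$, and both $\mathcal C(f)$ and $\mathcal D(f)$ are singletons.

**Lemma 2.3.**

(a) *If $f_n\to f$ uniformly and $P_n\in\mathcal C(f_n)$, then every weak limit point of $(P_n)$ lies in $\mathcal C(f)$. The relation $\le_{hr}$ is preserved by weak limits.*

(b) *If $\mathcal C(f)=\{P\}$ and $f_\varepsilon=f+\varepsilon\xi+o(\varepsilon)$ in $C[0,M]$, then $\sigma_{\mathcal C}(f_\varepsilon)=\sigma_{\mathcal C}(f)+\varepsilon E_P[\xi]+o(\varepsilon)$.*

(c) *Regular functions are uniformly dense in $\mathcal K$.*

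*Proof.* (a) The first claim follows from the continuity of $\sigma_{\mathcal C}$. For the second, pass to the limit in (2.1) at common continuity points, and then use right-continuity.

(b) Take $P_\varepsilon\in\mathcal C(f_\varepsilon)$. The increment of $\sigma_{\mathcal C}$ lies between $E_P[f_\varepsilon-f]$ and $E_{P_\varepsilon}[f_\varepsilon-f]$, and $P_\varepsilon\to P$ by (a).

(c) By Mazur's theorem [19], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set. Apply this to $\sigma_{\mathcal C}$ and $\sigma_{\mathcal D}$ on $C^1[0,M]$. At a point of differentiability, all maximizers agree on $C^1[0,M]$, so they coincide. Finally, $\{f:f'>0\}$ is open in $C^1[0,M]$ and uniformly dense in $\mathcal K$. ∎

We also use Sion's theorem [21] in the following form. If $A$ is compact and convex, $B$ is convex, and $F$ is affine and continuous in each variable, then $\max_A\inf_BF=\inf_B\max_AF$.

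## 3. Comparative Demand for Insurance

**Theorem 3.1.** *For ambiguity sets $\mathcal C$ and $\mathcal D$, the following are equivalent.*

(i) *$\mathcal C\preceq\mathcal D$.*

(ii) *For every $f\in\mathcal K$ there are $P\in\mathcal C(f)$ and $\tilde P\in\mathcal D(f)$ with $P\le_{hr}\tilde P$.*

(iii) *If $f,g\in\mathcal K$, the function $(f-g)_+$ is nondecreasing, and $\sigma_{\mathcal C}(g)<\sigma_{\mathcal C}(f)$, then $\sigma_{\mathcal D}(g)\le\sigma_{\mathcal D}(f)$.*

(iv) *Take any disutility and any menu of indemnities that is totally ordered by $\sqsubseteq$, with arbitrary premiums. If $I$ is optimal under $\mathcal C$ and $\tilde I$ is optimal under $\mathcal D$, then the smaller of the two is optimal under $\mathcal C$ and the larger is optimal under $\mathcal D$.*

Comparing two contracts under two ambiguity sets involves four worst-case priors, and (ii) says nothing about priors attached to different contracts. We bridge this gap with a two-parameter family of positions joining the contracts. The first lemma gives a Jacobian inequality on this family, and the second integrates it.

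**Lemma 3.2.** *Let $P\le_{hr}\tilde P$. Let $\xi,\zeta\ge0$ be continuous, with $\xi$ nondecreasing and $\xi\zeta=0$. Then*
$$E_P[\xi]\,E_{\tilde P}[\zeta]\le E_{\tilde P}[\xi]\,E_P[\zeta].$$

*Proof.* If $\xi(0)>0$ then $\zeta=0$, so assume $\xi(0)=0$. Fix $y$ in the support of $d\xi$. Then $\zeta$ vanishes on $(y,M]$. We claim that
$$\bar F_P(y)\,E_{\tilde P}[\zeta]\le\bar F_{\tilde P}(y)\,E_P[\zeta].\tag{3.1}$$
This is clear if $\bar F_P(y)=0$. Otherwise $r=\bar F_{\tilde P}/\bar F_P$ is nondecreasing on $(-\infty,y]$, and for $x_1<x_2\le y$,
$$\tilde P((x_1,x_2])=r(x_1)\bar F_P(x_1)-r(x_2)\bar F_P(x_2)\le r(y)\,P((x_1,x_2]).$$
Thus $\tilde P\le r(y)P$ as measures on $[0,y]$, which proves (3.1). Now integrate (3.1) against $d\xi(y)$. ∎

**Lemma 3.3.** *Let $\Phi(a,b)$ and $\Psi(a,b)$ be Lipschitz on $[0,1]^2$ and nondecreasing in each variable, with $\Phi$ convex. Suppose that $\Phi_a\Psi_b\le\Psi_a\Phi_b$ almost everywhere. If $\Phi(0,1)<\Phi(1,0)$, then $\Psi(0,1)\le\Psi(1,0)$.*

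The proof is in Appendix A.

*Proof of Theorem 3.1.* **(ii) ⇒ (iii).** Put $\xi=(f-g)_+$ and $\zeta=(g-f)_+$. For $(a,b)\in[0,1]^2$, define
$$f_{a,b}=f\wedge g+a\xi+b\zeta.$$
This is a convex combination of $f\wedge g$, $f$, $g$ and $f\vee g$, so it lies in $\mathcal K$. Also $f_{1,0}=f$ and $f_{0,1}=g$.

The functions $\Phi(a,b)=\sigma_{\mathcal C}(f_{a,b})$ and $\Psi(a,b)=\sigma_{\mathcal D}(f_{a,b})$ are convex, Lipschitz and nondecreasing. At an interior point where both are differentiable, take the priors $P\le_{hr}\tilde P$ that (ii) provides for $f_{a,b}$. The vectors $(E_P[\xi],E_P[\zeta])$ and $(E_{\tilde P}[\xi],E_{\tilde P}[\zeta])$ are subgradients of $\Phi$ and $\Psi$, and hence are their gradients. Lemma 3.2 gives $\Phi_a\Psi_b\le\Psi_a\Phi_b$, and Lemma 3.3 gives (iii).

**(iii) ⇒ (i).** Let $I_0\sqsubseteq I_1$ and $\pi<w_{\mathcal C}(I_0,I_1)$. Put $J=I_1-I_0$, $Y=X-I_1+\pi$, $f=\ell(X-I_0)$ and $g=\ell(Y)$. Then $\sigma_{\mathcal C}(g)<\sigma_{\mathcal C}(f)$. The function
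$$(f-g)_+=\ell\big(Y+(J-\pi)_+\big)-\ell(Y)$$
is nondecreasing, because $Y$ and $J$ are nondecreasing and $\ell$ is increasing and convex. By (iii), $\pi\le w_{\mathcal D}(I_0,I_1)$. Let $\pi$ increase to $w_{\mathcal C}(I_0,I_1)$.

**(i) ⇒ (ii).** By Lemma 2.3 it suffices to treat a regular $f$, with $\mathcal C(f)=\{P\}$ and $\mathcal D(f)=\{\tilde P\}$. Let $\omega\in\mathcal K$ satisfy $\omega\ge f'$, and put
$$R(x)=\int_0^x\frac{f'(s)}{\omega(s)}\,ds.$$
Then $0<R'\le1$. Define $\ell$ by $\ell(0)=f(0)$ and $\ell'(R(x))=\omega(x)$, extending $\ell'$ continuously by constants outside $[0,R(M)]$. This is a disutility, and $\ell(R)=f$.

Let $I_0=X-R$ and $J\in\hat{\mathcal I}$. For $0<\varepsilon\le\min R'$, the indemnity $I_\varepsilon=I_0+\varepsilon J$ belongs to $\hat{\mathcal I}$ and extends $I_0$. For each real $t$, Lemma 2.3(b) gives
$$U_{\mathcal C}(I_\varepsilon,\varepsilon t)-U_{\mathcal C}(I_0,0)=\varepsilon E_P[\omega\,(t-J)]+o(\varepsilon).$$
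Hence $w_{\mathcal C}(I_0,I_\varepsilon)/\varepsilon\to E_P[\omega J]/E_P[\omega]$. The same holds for $\mathcal D$ and $\tilde P$, so (i) implies
$$E_P[\omega J]\,E_{\tilde P}[\omega]\le E_{\tilde P}[\omega J]\,E_P[\omega].$$
This inequality is positively homogeneous in $\omega$ and in $J$. For $x\le y$ with $y\ge0$, we may therefore apply it to
$$\omega=\tfrac1n+\min\{1,n(X-x)_+\},\qquad J=\min\{1,n(X-y)_+\}.$$
Letting $n\to\infty$ gives (2.1). For $y<0$, (2.1) is trivial.

**(i) ⇔ (iv).** Assume (i). Only the case $\tilde I\sqsubseteq I$ needs proof. Absorb the premium of $\tilde I$ into $\ell$, and let $\Delta$ be the additional premium for $I$. The two optimality statements give $w_{\mathcal D}(\tilde I,I)\le\Delta\le w_{\mathcal C}(\tilde I,I)$. By (i) both are equalities, so both DMs are indifferent between the contracts. Conversely, if $w_{\mathcal D}(I_0,I_1)<\Delta<w_{\mathcal C}(I_0,I_1)$, then the menu $\{(I_0,0),(I_1,\Delta)\}$ violates (iv). ∎

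The theorem also applies to the design problem of [5], whose feasible contracts are not totally ordered. Let the insurer have belief $Q$, wealth $W_0^{\rm Ins}$, loading $\rho\ge0$, and a utility $v$ satisfying Assumption 1. For a premium $\Pi_0>0$, the problem is
$$\min_{I\in\hat{\mathcal I}}U_{\mathcal C}(I,\Pi_0)\quad\text{subject to}\quad E_Q\big[v(W_0^{\rm Ins}-(1+\rho)I+\Pi_0)\big]\ge v(W_0^{\rm Ins}).\tag{P}$$
The feasible set is nonempty, and it is compact by the Arzelà–Ascoli theorem. As in [5], the *value of insurance* $\mathrm{CE}_1(\mathcal C)$ is the number $e$ for which $\sigma_{\mathcal C}(\ell(X-e))$ equals this minimum.

**Corollary 3.4.** *If $\mathcal C\preceq\mathcal D$, then $\mathrm{CE}_1(\mathcal C)\le\mathrm{CE}_1(\mathcal D)$.*

*Proof.* Let $I$ solve (P) for $\mathcal C$, and let $e=\mathrm{CE}_1(\mathcal C)$. For the disutility $\ell(\cdot-e)$ we have $\Pi_0+e=w_{\mathcal C}(0,I)\le w_{\mathcal D}(0,I)$. In terms of $\ell$, this says that $U_{\mathcal D}(I,\Pi_0)\le\sigma_{\mathcal D}(\ell(X-e))$. Since $I$ remains feasible, $\mathrm{CE}_1(\mathcal D)\ge e$. ∎

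## 4. The Case of a Risk-Neutral Insurer

From now on the insurer is risk-neutral unless stated otherwise, and its belief $Q$ satisfies the following condition.

**Assumption 2.** $\bar F_Q(x)>0$ for all $x<M$.

Suppose that the DM holds cover $I_0$ and may extend it as far as $I_1$. Put $J=I_1-I_0$. Every actuarial budget between $0$ and $E_Q[J]$ equals $E_Q[(J-d)_+]$ for some $d\in[0,J(M)]$. After absorbing the premium into $\ell$, the problem is
$$\min\Big\{U_{\mathcal C}(I,0):\ I_0\sqsubseteq I\sqsubseteq I_1,\ \ E_Q[I-I_0]\le E_Q[(J-d)_+]\Big\}.\tag{A}$$
The *deductible contract* is $I^*=I_0+(J-d)_+$.

When $I_1=X$, (A) is Arrow's problem for the residual loss $X-I_0$. If also $I_0=0$, it is the no-sabotage problem of [5] with a risk-neutral insurer. Other choices of $I_1$ describe restrictions such as a mandatory copayment.

Put $r_P=\bar F_P/\bar F_Q$ on $[0,M)$. For $0<t<M$, define
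$$\mathcal H_t=\{P:\ r_P(x)\le r_P(y)\text{ whenever }0\le x<t\le y<M\}.$$
Then $\mathcal H=\bigcap_t\mathcal H_t$ is the set of priors for which $r_P$ is nondecreasing. Finally, let
$$\mathcal H^+=\{P\in\mathcal H:r_P(0)\ge1\}=\{P:Q\le_{hr}P\}.$$
These sets are convex, and they are weakly closed by the argument in Lemma 2.3(a).

**Theorem 4.1.** *Let $\mathcal C$ be an ambiguity set, and let $Q$ satisfy Assumption 2.*

(a) *The deductible contract solves* (A) *with $I_1=X$, for all $\ell$, $I_0$ and $d$, if and only if the following holds: for every $t\in(0,M)$ and $P\in\mathcal C$, some $\tilde P\in\mathcal C\cap\mathcal H_t$ satisfies $\bar F_P\le\bar F_{\tilde P}$ on $[0,t)$.*

(b) *The deductible contract solves* (A) *for all $\ell$, $I_0\sqsubseteq I_1$ and $d$ if and only if every $P\in\mathcal C$ satisfies $P\le_{st}\tilde P$ for some $\tilde P\in\mathcal C\cap\mathcal H$.*

(c) *We have $\{Q\}\preceq\mathcal C$ if and only if every $P\in\mathcal C$ satisfies $P\le_{st}\tilde P$ for some $\tilde P\in\mathcal C\cap\mathcal H^+$.*

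*In particular, $\{Q\}\preceq\mathcal C$ implies that the deductible contract always solves* (A)*. The converse holds if $P(X=0)\le Q(X=0)$ for every $P\in\mathcal C$.*

*Proof.* **Step 1: a reformulation.** For $t\in(0,M]$, let $\mathcal K_t$ consist of the functions in $\mathcal K$ that are constant on $[t,M]$. For a closed convex set $\mathcal B\subset\mathcal C$, the following statements are equivalent:

- $\mathcal C(f)$ meets $\mathcal B$ for every $f\in\mathcal K_t$.
- For every $P\in\mathcal C$, some $\tilde P\in\mathcal B$ satisfies $\bar F_P\le\bar F_{\tilde P}$ on $[0,t)$.

The second implies the first because $E_P[f]=f(0)+\int\bar F_P\,df$. The first gives, for each $P\in\mathcal C$,
$$\inf_{f\in\mathcal K_t}\max_{\tilde P\in\mathcal B}\big(E_{\tilde P}[f]-E_P[f]\big)\ge0.$$
By Sion's theorem, a single $\tilde P$ works for all $f\in\mathcal K_t$. Approximating the indicators of $(x,M]$ for $x<t$ gives the second statement.

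Taking $t=M$ and applying Theorem 3.1 proves (c).

**Step 2: sufficiency in (a) and (b).** If $d=0$, then $I^*=I_1$ is the largest feasible indemnity. If $d=J(M)$, then only $I_0$ is feasible, by Assumption 2. Otherwise choose $t\in(0,M)$ with $J(t)=d$, and put $f=\ell(X-I^*)$ and $\omega=\ell'(X-I^*)$. Both lie in $\mathcal K$, and in case (a) both lie in $\mathcal K_t$.

By Step 1, choose $P\in\mathcal C(f)$ that lies in $\mathcal H_t$ in case (a), and in $\mathcal H$ in case (b). Define
$$G(x)=E_P[\omega;X>x]/\bar F_Q(x),\qquad 0\le x<M.$$
In case (a), $G\le\omega(t)r_P$, with equality on $[t,M)$. In case (b), either $r_P\equiv0$ and $G\equiv0$, or $G(x)=r_P(x)E_P[\omega\mid X>x]$ is a product of positive nondecreasing functions. In both cases there is $\lambda\ge0$ such that $G\le\lambda$ on $[0,t)$ and $G\ge\lambda$ on $[t,M)$.

For feasible $I$, the derivative $(I^*-I)'$ is nonpositive almost everywhere below $t$ and nonnegative almost everywhere above $t$. By the convexity of $\ell$ and Fubini's theorem,
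$$U_{\mathcal C}(I,0)-U_{\mathcal C}(I^*,0)\ge E_P[\omega\,(I^*-I)]=\int_0^M(I^*-I)'\,G\,\bar F_Q\,dx\ge\lambda E_Q[I^*-I]\ge0.$$

**Step 3: necessity in (a) and (b).** Take $\ell(z)=z$, a point $t\in(0,M)$, and $f\in C^1[0,M]$ with $f(0)=0$ and $0<f'\le1$. For $\varepsilon\in(0,1]$, consider (A) with $I_0=X-f$, $J=\varepsilon f$ and $d=J(t)$. The deductible contract leaves the retention
$$f_\varepsilon=f-\varepsilon(f-f(t))_+.$$
Suppose that it is optimal. By Sion's theorem there is $P\in\mathcal C(f_\varepsilon)$ such that $I^*$ maximizes $E_P[I]$ over the feasible set.

We claim that $P\in\mathcal H_t$. Otherwise, by right-continuity, there are a number $\lambda$, an interval in $[0,t)$ on which $r_P>\lambda$, and an interval in $[t,M)$ on which $r_P<\lambda$. Raise the slope of $I^*$ slightly on the first interval and lower it on the second, keeping $E_Q[I]=\int I'\bar F_Q\,dx$ fixed. This is feasible because $\min J'>0$. It strictly raises $E_P[I]=\int I'r_P\bar F_Q\,dx$, a contradiction.

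For (a), take $\varepsilon=1$, so that $I_1=X$. Up to positive affine transformations, the functions $f_1=f(X\wedge t)$ are dense in $\mathcal K_t$. Lemma 2.3(a) and Step 1 give the condition.

For (b), take $f$ such that $\mathcal C(f)$ is a singleton, and let $\varepsilon\downarrow0$. Its only element lies in every $\mathcal H_t$, and hence in $\mathcal H$. Up to positive affine transformations, such functions are dense in $\mathcal K$. Lemma 2.3(a) and Step 1 again give the condition.

The final assertion follows because $\mathcal H^+\subset\mathcal H$, and because the two sets have the same intersection with $\mathcal C$ under the stated hypothesis. ∎

For $\mathcal C=\{P\}$, both (a) and (b) reduce to the condition $P\in\mathcal H$ of Chi [9].

**Example 4.2.** The Kolmogorov ball of radius $\delta$ around $Q$ has a $\le_{st}$-greatest element, whose survival function on $[0,M)$ is $\min\{1,\bar F_Q+\delta\}$. This prior is a worst case at every $f\in\mathcal K$, and it increases with $\delta$ in the hazard rate order. Hence demand increases with $\delta$, and the deductible is optimal.

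## 5. Divergence and Transport Ambiguity Sets

### 5.1. Divergence Balls

Let $\phi$ be $C^2$ on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=\phi'(1)=0$. Set $\phi(0)=\phi(0+)$. Let $\mathcal C_\delta$ be the weak closure of
$$\{P\ll Q:\ E_Q[\phi(dP/dQ)]\le\delta\}.$$
Taking the closure does not change the worst-case value of any contract. Call $\phi$ *demand-increasing* if $\mathcal C_\delta\preceq\mathcal C_{\tilde\delta}$ for every $Q$ satisfying Assumption 2 and all $0\le\delta\le\tilde\delta$.

A *test variable* is a random variable $H\ge0$ with finitely many values and mean 1. The value $0$ is allowed only if $\phi'(0+)>-\infty$. Define
$$b_H=\frac{E[\phi'(H)/\phi''(H);\,H>0]}{E[1/\phi''(H);\,H>0]},\qquad k_H(h)=\frac{\phi'(h)-b_H}{h\,\phi''(h)}\quad(h>0).$$
Then $E[Hk_H(H);H>0]=0$. The exact criterion will be
$$E\big[H\,(k_H(H)-k_H(a));\,H>a\big]\ge0\qquad\text{for every positive value $a$ of }H.\tag{5.1}$$
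We also use, for $c>0$, the simpler condition
$$h\longmapsto\frac{\phi'(h)-\phi'(c)}{h\,\phi''(h)}\quad\text{is nondecreasing on }(c,\infty).\tag{$\mathrm E_c$}$$
Condition $(\mathrm E_1)$ says that the elasticity $h\phi''(h)/\phi'(h)$ is nonincreasing on $(1,\infty)$.

An *optimal deductible* at radius $\delta$ is a minimizer over $d\in[0,M]$ of $U_{\mathcal C_\delta}((X-d)_+,\pi(d))$, where $\pi(d)=(1+\rho)E_Q[(X-d)_+]$.

**Theorem 5.1.** *Let $\phi$ be as above.*

(a) *For every $\delta\ge0$ and every $Q$ satisfying Assumption 2, $\{Q\}\preceq\mathcal C_\delta$. Hence an optimal deductible is optimal among all $I\in\hat{\mathcal I}$ priced at $(1+\rho)E_Q[I]$.*

(b) *The function $\phi$ is demand-increasing if and only if* (5.1) *holds for every test variable with at most four values. In that case, the least and the greatest optimal deductibles are nonincreasing in $\delta$.*

(c) *The function $\phi$ is demand-increasing if $(\mathrm E_c)$ holds for all $c>0$, or if $\phi'$ is concave and $(\mathrm E_1)$ holds.*

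(d) *If $(\mathrm E_1)$ fails, there are a three-point belief $Q$, a disutility, a loading $\rho>0$ and radii $\delta<\tilde\delta$ such that every optimal deductible at $\tilde\delta$ is strictly larger than every optimal deductible at $\delta$.*

*In particular, when $\phi'$ is concave, $\phi$ is demand-increasing if and only if $(\mathrm E_1)$ holds.*

The proof follows the worst-case density as the radius grows. The form of this density is standard [4, 7]. The facts that we need are collected in the next lemma, which is proved in Appendix B.

**Lemma 5.2.** *Let $Z$ take the values $z_1<\dots<z_n$ with positive $Q$-probabilities. There is a continuous path of $Q$-densities $H^\theta$, $\theta\in[0,\infty]$, each a nondecreasing function of $Z$, with $H^0=1$ and the following properties.*

(a) *The function $D(\theta)=E_Q[\phi(H^\theta)]\in[0,\infty]$ is continuous and nondecreasing. For finite $\theta$, $H^\theta$ is the unique maximizer of $E_Q[HZ]$ among densities with $E_Q[\phi(H)]\le D(\theta)$. The density $H^\infty$ is a maximizer among all densities.*

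(b) *For $0<\theta<\infty$, $H^\theta$ is a test variable. Except at finitely many $\theta$,*
$$\theta\,\partial_\theta H^\theta=H^\theta\,k_{H^\theta}(H^\theta),\tag{5.2}$$
*where the right side is read as $0$ on $\{H^\theta=0\}$.*

(c) *Suppose that $H$ is a test variable, that $Z=\phi'(H)$ on $\{H>0\}$, and that $Z<\phi'(0+)$ on $\{H=0\}$. Then $H^1=H$, and* (5.2) *holds at $\theta=1$.*

*Proof of Theorem 5.1.* **(a)** Fix $f\in\mathcal K$ and $\delta\le\tilde\delta$. Apply Lemma 5.2 to $Z=\lfloor mf\rfloor/m$, discarding values of probability zero, and let $P^\theta$ have density $H^\theta$. By Lemma 5.2(a), there are $\theta\le\tilde\theta\le\infty$ such that $P^\theta$ and $P^{\tilde\theta}$ maximize the expectation of $f$ up to $1/m$ in $\mathcal C_\delta$ and $\mathcal C_{\tilde\delta}$, respectively. As $m\to\infty$, their weak limit points lie in $\mathcal C_\delta(f)$ and $\mathcal C_{\tilde\delta}(f)$.

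Each $H^\theta$ is nondecreasing in $X$, so $Q\le_{hr}P^\theta$. This relation passes to the limit, and Theorems 3.1 and 4.1 give (a).

**(b)** Let $Z$ be any nondecreasing step function of $X$. For $x<M$ we have $\bar F_{P^\theta}(x)\ge\bar F_Q(x)>0$. Writing $H=H^\theta$, equation (5.2) gives
$$\theta\,\partial_\theta\log\bar F_{P^\theta}(x)=E_{P^\theta}[k_H(H)\mid X>x].\tag{5.3}$$
As $x$ crosses the interval on which $H$ equals a positive, nonmaximal value $a$, the right side is an average of $k_H(a)$ and $E_{P^\theta}[k_H(H)\mid H>a]$. The weight on $k_H(a)$ falls to zero. On intervals where $H$ is zero or maximal, the right side is constant. It is therefore nondecreasing in $x$ if and only if $H$ satisfies (5.1).

Suppose that every test variable satisfies (5.1). Then, for $x\le y<M$, the ratio $\bar F_{P^\theta}(y)/\bar F_{P^\theta}(x)$ is nondecreasing in $\theta\in[0,\infty]$. Hence $P^\theta\le_{hr}P^{\tilde\theta}$ for $\theta\le\tilde\theta$. Passing to the limit as in (a) and applying Theorem 3.1 shows that $\phi$ is demand-increasing.

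Conversely, let $\phi$ be demand-increasing and let $H$ be a test variable. Realize $H$ as an increasing function of $X$ under a finitely supported $Q$ whose largest atom is $M$. Choose $f\in\mathcal K$ that agrees on this support with a variable $Z$ as in Lemma 5.2(c). The balls are already closed, and the worst-case priors at $f$ are unique. Theorem 3.1 therefore gives $P^1\le_{hr}P^\theta$ for all finite $\theta>1$. Differentiating at $\theta=1$ shows that (5.3) is nondecreasing in $x$, so (5.1) holds.

It remains to reduce to four values. Suppose that (5.1) fails for $H$ at $a$. Keep the values $h_i$ of $H$, the number $a$ and $b=b_H$ fixed. The weights $q_i\ge0$ satisfying
$$\sum_iq_i=1,\qquad\sum_iq_ih_i=1,\qquad\sum_{h_i>0}q_i\frac{\phi'(h_i)-b}{\phi''(h_i)}=0$$
form a polytope, on which the left side of (5.1) is linear. It is thus negative at a vertex, which has at most three nonzero weights.

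If that vertex does not charge $a$, mix in a small multiple of a mean-one law that charges $a$ and at most one other point. When the vertex is nondegenerate, it has values on both sides of 1, so the other point can be one of them. The mixture has at most four values, and by continuity it still violates (5.1).

The claim about deductibles follows from Theorem 3.1(iv).

**(c)** We first show that (5.1) holds whenever $k_H$ is nondecreasing on $\{\phi'>b_H\}$. If $k_H(a)>0$, the integrand is nonnegative. If $k_H(a)\le0$, then $k_H\le0$ on $(0,a]$, so
$$E[Hk_H(H);H>a]=-E[Hk_H(H);0<H\le a]\ge0,$$
and (5.1) follows.

Since $b_H$ is an average of values of $\phi'$, it equals $\phi'(c)$ for some $c>0$. This proves the first claim.

If $\phi'$ is concave, then $0=\phi'(1)\le\phi'(h)+(1-h)\phi''(h)$. The numerator of $b_H$ is therefore at least $E[H-1;H>0]\ge0$. Thus $b_H\ge0$, and on $\{\phi'>b_H\}\subset(1,\infty)$,
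$$k_H(h)=\frac{\phi'(h)}{h\phi''(h)}\left(1-\frac{b_H}{\phi'(h)}\right).$$
Under $(\mathrm E_1)$, both factors are positive and nondecreasing.

**(d)** Choose $1<h_2<h_3$ such that $\phi'(h)/(h\phi''(h))$ is larger at $h_2$ than at $h_3$. Let $H$ take the values $h_1,h_2,h_3$ with probabilities $q=(1-2\varepsilon,\varepsilon,\varepsilon)$, where $h_1$ is fixed by $E[H]=1$. As $\varepsilon\to0$, we have $h_1\uparrow1$ and $b_H\to0$. Fix $\varepsilon$ so small that $h_1>0$ and $k_H(h_2)>k_H(h_3)$, and put $z_i=\phi'(h_i)$.

Let $p$ and $\tilde p$ be the probability vectors on the path of Lemma 5.2 at $1$ and at some $\theta$ slightly above $1$. By (5.2), $\tilde p_3/\tilde p_2<p_3/p_2$. Put $\delta=D(1)$ and $\tilde\delta=D(\theta)$. Uniqueness of the maximizers gives $\delta<\tilde\delta$.

Choose $0<\omega_1<\omega_2<\omega_3$, with $(\omega_1,\omega_2,\omega_3)$ close enough to $(0,1,1)$ that
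$$\tilde\kappa:=\frac{\tilde p_3\omega_3}{\sum_i\tilde p_i\omega_i}<\kappa:=\frac{p_3\omega_3}{\sum_ip_i\omega_i}.$$
Since $\kappa>p_3>\varepsilon$, there is $\rho>0$ with $\tilde\kappa<(1+\rho)\varepsilon<\kappa$. Next choose $0<x_2<d$ such that
$$\omega_1<\frac{z_2-z_1}{x_2}<\omega_2<\frac{z_3-z_2}{d-x_2}<\omega_3.\tag{5.4}$$
By first multiplying all the $\omega_i$ by a large constant, we can arrange that $d<M$.

Let $Q$ put the probabilities $q$ on $0,x_2,M$. By (5.4), there is a disutility with values $z_1,z_2,z_3$ and slopes $\omega_1,\omega_2,\omega_3$ at the points $\pi(d)$, $x_2+\pi(d)$, $d+\pi(d)$. At the deductible $d$, the unique worst-case priors for the two radii are then $p$ and $\tilde p$.

Let
$$V_\delta(\pi)=\min\{U_{\mathcal C_\delta}(I,\pi):\ I\in\hat{\mathcal I},\ (1+\rho)E_Q[I]\le\pi\}.$$
This function is convex. By (a), for $0\le\pi\le\pi(0)$ it is attained by the deductible with premium $\pi$. Near $\pi(d)$, that deductible is $M-\pi/((1+\rho)\varepsilon)$. Lemma 2.3(b), applied on the three-point support, gives
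$$V_\delta'(\pi(d))=\Big(1-\frac{\kappa}{(1+\rho)\varepsilon}\Big)\sum_ip_i\omega_i<0.$$
Likewise $V_{\tilde\delta}'(\pi(d))>0$. Every optimal premium therefore exceeds $\pi(d)$ at radius $\delta$, and is below $\pi(d)$ at radius $\tilde\delta$. Since $\pi(\cdot)$ is strictly decreasing, (d) follows. ∎

**Corollary 5.3 (Rényi ambiguity sets).** *Let $\alpha>0$ and let $Q$ satisfy Assumption 2. Let the ambiguity set be the weak closure of $\{P\ll Q:D_\alpha(P\|Q)\le\delta\}$, where $D_\alpha$ is the Rényi divergence and $D_1$ is the Kullback–Leibler divergence. Then, for every disutility:*

- *the willingness to pay for every extension of cover is nondecreasing in $\delta$;*
- *the least and the greatest optimal deductibles are nonincreasing in $\delta$;*
- *the value of insurance in* (P) *is nondecreasing in $\delta$, whether the insurer is risk-neutral or risk-averse.*

*Proof.* After an increasing change of radius, these are $\phi$-balls with $\phi'(h)=(h^{\alpha-1}-1)/(\alpha-1)$, or $\phi'(h)=\log h$ when $\alpha=1$. The function in $(\mathrm E_c)$ has derivative $c^{\alpha-1}h^{-\alpha}>0$. Apply Theorem 5.1 and Corollary 3.4. ∎

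**Example 5.4.** Condition $(\mathrm E_c)$ holds for all $c$ whenever $h\phi''(h)$ is nonincreasing. This covers the reverse Kullback–Leibler, Jensen–Shannon and Jeffreys divergences. For these, $h\phi''(h)$ is proportional to $1/h$, $1/(1+h)$ and $1+1/h$, respectively.

Now add one half of the $\chi^2$ divergence to the Kullback–Leibler divergence, so that $\phi'(h)=\log h+h-1$. The elasticity $(1+h)/(\log h+h-1)$ is below 1 for $h>e^2$ and tends to 1 as $h\to\infty$. Thus $(\mathrm E_1)$ fails. Each summand is demand-increasing, but under their sum more ambiguity can strictly raise the optimal deductible.

**Remark 5.5.** Without concavity of $\phi'$, condition $(\mathrm E_1)$ is not sufficient. Take $\phi''=1$ on $[1,\infty)$, with $\phi''(0+)=0$ and $\int_0^1\phi''>1$. Then $(\mathrm E_1)$ holds. Let $H$ take the values $s,\frac32,\frac52-2s$ with probabilities $\frac12,\frac14,\frac14$. As $s\downarrow0$, $b_H\to\phi'(0+)<-1$. For small $s$, $k_H$ is therefore strictly decreasing on $[1,\infty)$, and (5.1) fails at $a=\frac32$.

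### 5.2. Transport Balls

Let $\gamma$ be a continuous cost on $[0,M]^2$ with $\gamma(x,x)=0$. Assume that $\gamma(x,\cdot)$ is strictly decreasing on $[0,x]$ and strictly increasing on $[x,M]$. Let $T(P)$ be the minimum of $E[\gamma(X_0,Y)]$ over couplings with $X_0\sim Q$ and $Y\sim P$. The function $T$ is convex, bounded and weakly lower semicontinuous, so
$$\mathcal T_\delta=\{P:T(P)\le\delta\}$$
is an ambiguity set. The cost $|x-y|^p$ gives the Wasserstein balls of any finite order $p$. The ball contains the point mass at $M$ exactly when $\delta\ge\bar\delta:=E_Q[\gamma(X,M)]$.

**Theorem 5.6.** *For every such cost, every $Q$ satisfying Assumption 2, and all $0\le\delta<\tilde\delta<\bar\delta$, there are a disutility and an extension of cover for which the willingness to pay is strictly lower under $\mathcal T_{\tilde\delta}$ than under $\mathcal T_\delta$.*

*Proof.* Choose $t<M$ with $E_Q[\gamma(X,t);X<t]>\tilde\delta$, and let $f=X\wedge t$. Every $P\in\mathcal T_{\tilde\delta}$ charges $[0,t)$, so mixing it with a small mass at $t$ strictly raises $E_P[f]$. Consequently, for $s\le\tilde\delta$, every $P\in\mathcal T_s(f)$ has $T(P)=s$. In particular,
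$$\sigma_{\mathcal T_\delta}(f)<\sigma_{\mathcal T_{\tilde\delta}}(f).\tag{5.5}$$

Let $P\in\mathcal T_s(f)$, and let $(X_0,Y)$ be an optimal coupling. The variable $Y^*=X_0\vee(Y\wedge t)$ lies between $X_0$ and $Y$, and $f(Y^*)\ge f(Y)$. Its law is therefore also a maximizer, so its transport cost cannot be below $s$. Strict monotonicity of the cost forces $Y=Y^*$ almost surely. Hence $\bar F_P(t)=\bar F_Q(t)>0$.

Suppose that $P\in\mathcal T_\delta(f)$ and $\tilde P\in\mathcal T_{\tilde\delta}(f)$ satisfy $P\le_{hr}\tilde P$. Taking $y=t$ in (2.1) gives $\bar F_{\tilde P}\le\bar F_P$ on $[0,t]$. Then $E_{\tilde P}[f]\le E_P[f]$, contrary to (5.5). Thus condition (ii) of Theorem 3.1 fails, and so does condition (i). ∎

**Example 5.7.** A reversal can occur with exponential utility, a straight deductible and no prior cover. Let $M=4$, let $Q$ put mass $\frac12$ on each of $0$ and $4$, and take $\gamma(x,y)=|x-y|$ and $\ell(z)=2^z$. For $\delta\le\frac12$,
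$$\sigma_{\mathcal T_\delta}(2^X)=\tfrac{17}{2}+\tfrac{15}{4}\delta,\qquad\sigma_{\mathcal T_\delta}(2^{X\wedge1})=\tfrac32+\delta.$$
Indeed, only mass moved from $0$ can raise either expectation. The gain per unit of cost is greatest when that mass goes to $4$ in the first case, and to $1$ in the second. The willingness to pay for $(X-1)_+$ is therefore
$$\log_2\frac{34+15\delta}{6+4\delta},$$
which is strictly decreasing in $\delta$.

## 6. Conclusion

For bounded losses and no-sabotage indemnities, a change in the set of priors raises the demand of every MEU buyer with concave utility exactly when it raises worst-case priors in the hazard rate order. Closely related conditions determine when Arrow's deductible remains optimal for supplementary cover from a risk-neutral insurer.

The choice of ambiguity set thus affects the direction in which demand moves. A larger Rényi ball never lowers the willingness to pay for an extension of cover. Below the radius that admits a certain maximal loss, a larger Wasserstein ball always lowers it for some buyer and some extension. With a risk-averse insurer, our results compare the values of the optimal contracts, and the comparison of their shapes is left open.

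## Appendix A. Proof of Lemma 3.3

Choose $s_1,s_2$ with $\Phi(0,1)<s_1<s_2<\Phi(1,0)$, and put $\eta=s_1-\Phi(0,1)>0$. For $s\in[s_1,s_2]$ and $b\in[0,1]$, monotonicity gives $\Phi(0,b)<s<\Phi(1,b)$. Hence $\Phi(a,b)=s$ for some $a\in(0,1)$.

By convexity, every chord of $\Phi(\cdot,b)$ with an endpoint at this $a$ has slope at least $(s-\Phi(0,b))/a\ge\eta$. The solution $a=A_s(b)$ is therefore unique. If $L$ is a Lipschitz constant for $\Phi$, the same bound gives
$$\eta\,|A_s(\tilde b)-A_s(b)|\le|\Phi(A_s(\tilde b),b)-s|\le L\,|\tilde b-b|.$$
Thus $A_s$ is Lipschitz.

Let $N$ be the set of points where $\Phi$ or $\Psi$ is not differentiable, or where the assumed inequality fails. It is a null set, and so is its image under the Lipschitz map $(a,b)\mapsto(\Phi(a,b),b)$. By Fubini's theorem, there is $s\in[s_1,s_2]$ such that $(A_s(b),b)\notin N$ for almost every $b$.

Along this curve, for almost every $b$, we have $\Phi_a\ge\eta$ and $A_s'=-\Phi_b/\Phi_a$. Hence
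$$\frac{d}{db}\Psi(A_s(b),b)=\frac{\Phi_a\Psi_b-\Psi_a\Phi_b}{\Phi_a}\le0.$$
The function $b\mapsto\Psi(A_s(b),b)$ is Lipschitz, so it is nonincreasing. It follows that
$$\Psi(0,1)\le\Psi(A_s(1),1)\le\Psi(A_s(0),0)\le\Psi(1,0).\qquad∎$$

## Appendix B. Proof of Lemma 5.2

Put $q_i=Q(Z=z_i)$. For $y<\phi'(\infty)$, let $\psi(y)$ be the unique maximizer of $hy-\phi(h)$ over $h\ge0$. Thus $\psi$ is the inverse of $\phi'$, extended by zero for $y\le\phi'(0+)$.

Fix a finite $\theta\ge0$. On the interval $\tau>\theta z_n-\phi'(\infty)$, the function $\tau\mapsto\sum_iq_i\psi(\theta z_i-\tau)$ falls continuously from $\infty$ to $0$, strictly while it is positive. Let $\tau(\theta)$ be the unique point at which it equals 1. Define $H^\theta$ to be
$$h_i^\theta=\psi(\theta z_i-\tau(\theta))\quad\text{on }\{Z=z_i\}.$$
Then $H^0=1$. The normalization forces the difference quotients of $\tau$ to lie in $[z_1,z_n]$, so the path is continuous.

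Since $h_n^\theta\le1/q_n$, the quantity $\theta z_n-\tau(\theta)$ is bounded above. Hence $h_i^\theta\to0$ as $\theta\to\infty$ for every $i<n$. The path therefore extends continuously to $H^\infty=\mathbf 1_{\{Z=z_n\}}/q_n$, which maximizes $E_Q[HZ]$ among all densities.

**(a)** By pointwise maximization, $H^\theta$ is the unique density that maximizes $\theta E_Q[HZ]-E_Q[\phi(H)]$. For $\theta>0$, this gives the constrained optimality and uniqueness. For $\theta=0$, the only feasible density is $1$.

For $\theta<\tilde\theta<\infty$, adding the two optimality inequalities gives $E_Q[(H^{\tilde\theta}-H^\theta)Z]\ge0$. The inequality at $\theta$ then gives $D(\tilde\theta)\ge D(\theta)$. Continuity of $D$ follows from that of the path.

**(b)** For finite $\theta$, a zero value can occur only if $\phi'(0+)>-\infty$, so $H^\theta$ is a test variable.

The active set $\{i:h_i^\theta>0\}$ can only shrink as $\theta$ grows. To see this, suppose that $h_i^\theta=0<h_i^{\tilde\theta}$ with $\theta<\tilde\theta$. Then the argument of $\psi$ has increased at $i$, and hence at every $j>i$. Moreover, $h_j^\theta=0$ for $j<i$. Thus $H^{\tilde\theta}\ge H^\theta$, with strict inequality at $i$, which contradicts the normalization.

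So, apart from finitely many points, $(0,\infty)$ is a finite union of open intervals on which the active set is constant. On each of them, $\tau$ is $C^1$ by the implicit function theorem. For an active index $i$,
$$\theta\,\partial_\theta h_i^\theta=\frac{\theta z_i-\theta\tau'(\theta)}{\phi''(h_i^\theta)}=\frac{\phi'(h_i^\theta)-b}{\phi''(h_i^\theta)},\qquad b=\theta\tau'(\theta)-\tau(\theta).$$
The identity $\sum_iq_i\,\partial_\theta h_i^\theta=0$ gives $b=b_{H^\theta}$, which proves (5.2).

**(c)** Here $\psi(Z)=H$, so $\tau(1)=0$ and $H^1=H$. No value of $Z$ equals $\phi'(0+)$, so the active set is constant near $\theta=1$. ∎
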